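# The distance from a random permutation to a conjugacy class in Spearman's uniform metric

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two families of metrics are commonly used to compare rankings. Bi-invariant metrics, such as those of Hamming and Cayley, depend only on a cycle type. Spearman's metrics record how far the items move. Jiang [9] proved that, for a uniform permutation, Spearman's distances to the identity are asymptotically independent of class functions. His method moves a random permutation into a prescribed class with few cycles by changing a few of its values, possibly by large amounts.

This suggests another question. If every value may change, but each only a little, which cycle types can a random permutation be given? In other words, how far is it from a given conjugacy class in Spearman's uniform metric
$$\rho_\infty(\sigma,\tau)=\max_i|\sigma(i)-\tau(i)|\ ?$$

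We answer this for every class, up to a power of $\log n$. For $\lambda\vdash n$, let $S_n^\lambda$ be the corresponding class, let $n_k(\lambda)$ be the number of points lying in $k$-cycles, and put
$$R(\lambda)=\max_k\, n_k(\lambda)^{1/k}.$$
Theorem 6.1 gives an absolute constant $C$ such that, for each $\lambda$, a uniform $\sigma\in S_n$ satisfies
$$\frac{R(\lambda)}{\log n}\ \le\ 1+2\rho_\infty(\sigma,S_n^\lambda)\ \le\ R(\lambda)(\log n)^C$$
with probability $1-O(1/\log n)$. For example, for fixed $k$ the nearest solution of $\tau^k=\mathrm{Id}$ is typically at distance $n^{1/k+o(1)}$. The upper bound comes from coupling the graph of $\sigma$ with the graph of a *uniform* element of the class.

The closest earlier results that we know concern two special classes. A lemma of Alpern, used in the Lax–Alpern approximation theorem [2], says that every permutation is within distance $2$ of an $n$-cycle. For involutions one has to match the graph of $\sigma$ with its mirror image. This is a planar matching problem of the kind solved by Ajtai, Komlós and Tusnády [1] and by Leighton and Shor [12], so the exponent $1/2$ should be credited to them. Individual statistics on general classes have been studied by Hamaker and Rhoades [7] and by Dubach [6], among others.

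For $3$-cycles the matching problem is no longer bipartite. After cutting $[n]$ into $N$ intervals of length about $n^{1/3}$, it resembles the decomposition of a random graph of density $N^{-1/2}$ into triangles. Delcourt, Kelly and Postle [4] find such decompositions, up to a linear leftover, at density $N^{-1/3+o(1)}$. Joos and Smith [11] find fractional ones at density $N^{-1/2+o(1)}$. We use the freedom to move points between neighbouring intervals, and we claim no decomposition theorem for random graphs.

Our proof uses characters for the long cycles, a transport argument to create short cycles while enough other points remain, and an entropy argument when no other points remain.

## 2. Distances between permutations and between their laws

Throughout, $n$ is large, $\ell=\log n$, and $C$ denotes absolute constants that may change from line to line. In Sections 2–5 we assume
$$\sqrt n\le m\le n.$$

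We call $(x,\sigma(x))$ an *edge* of $\sigma$, with *tail* $x$ and *head* $\sigma(x)$. Let $\delta(\sigma,\tau)$ be the least $r$ for which the edges of $\sigma$ can be matched with those of $\tau$ so that matched tails, and matched heads, differ by at most $r$. Equivalently, $\sigma=\alpha\tau\beta$ where $\alpha$ and $\beta$ move no point by more than $r$. This is a metric. Since $\alpha\tau\beta=\alpha\beta(\beta^{-1}\tau\beta)$,
$$\rho_\infty(\sigma,S_n^\lambda)\le 2\delta(\sigma,\tau)\qquad\text{for all }\tau\in S_n^\lambda. \tag{1}$$
For tuples of permutations we take the maximum of $\delta$ over the coordinates.

**Definition.** Two laws are *within $r$, with error $\eta$*, if they have a coupling with $\mathbb P[\delta>r]\le\eta$.

Distances and errors add when couplings are composed. We identify a cycle type, possibly random, with the conjugation-invariant law that it defines. Write $U_m$ for the type of a uniform element of $S_m$, $\lambda\sqcup\lambda'$ for the union of independent types, and $k\lambda$ for the type obtained by multiplying all cycle lengths by $k$. The type consisting of $a$ cycles of length $k$ is written $(k^a)$.

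An event is *negligible* if its probability is $O(n^{-20})$. No proof discards more than $n^{10}$ such events. The following standard bounds hold outside negligible events; see [8] for sampling without replacement.

* A binomial or hypergeometric variable of mean $\mu$ is within $\mu/10+C\ell$ of $\mu$.
* A counting process whose total intensity up to a stopping time is at most $\Lambda$ makes at most $2\Lambda+20\ell$ jumps by that time.
* If a vector $v$ has mean zero and root mean square $|v|_2$, and $S$ is a uniform set of $s$ coordinates, then Bernstein's inequality gives
$$\Big|\sum_{x\in S}v(x)\Big|\le C\ell\big(\sqrt s\,|v|_2+|v|_\infty\big). \tag{2}$$

To study $k$-cycles, for $k\le\ell$, we use tuples $(\sigma_1,\dots,\sigma_k)\in S_m^k$, with indices modulo $k$. The edges of $\sigma_j$ form *layer* $j$, and run from *junction* $j$ to junction $j+1$.

For $0\le a\le m$ define a law $\mathcal P_a$ on tuples as follows. Independently at each junction $j$, choose a uniform sequence $x_j^1,\dots,x_j^a$ of distinct points. Then choose the $\sigma_j$ independently and uniformly subject to $\sigma_j(x_j^i)=x_{j+1}^i$. Thus $\mathcal P_0$ is uniform, and $\mathcal P_m$ is uniform on $\{\sigma_k\cdots\sigma_1=\mathrm{Id}\}$.

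**Lemma 2.1.** *In each of the following implications, the error increases by $O(n^{-10})$.*

1. *If $\mathcal P_0$ and $\mathcal P_a$ are within $r$, then $kU_m$ and $(k^a)\sqcup kU_{m-a}$ are within $C\ell^2r$, provided $km\le n$.*
2. *If types $\lambda,\lambda'$ on $s\ge n/(2\ell)$ points are within $r$, and $\mu$ is a type on $n-s$ points, then $\lambda\sqcup\mu$ and $\lambda'\sqcup\mu$ are within $C\ell^2r$.*

*Proof.* For the first claim, partition $[km]$ uniformly into sets $V_1,\dots,V_k$ of size $m$. Send the $x$-th element of $V_j$ to the $\sigma_j(x)$-th element of $V_{j+1}$. Under $\mathcal P_a$ the resulting permutation is conjugation invariant and has type $(k^a)\sqcup kU_{m-a}$.

For the second claim, place the coupled permutations on a uniform $s$-subset of $[n]$, and use a common permutation on its complement.

In both cases the random sets have density at least $1/(2\ell)$. Outside negligible events, their consecutive elements therefore differ by at most $C\ell^2$. ∎

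## 3. Cycle types with few short cycles

We use the Fourier method of Diaconis and Shahshahani [5]. The character bound below is similar in spirit to those of Larsen and Shalev [13].

Let $\chi_\nu$ and $d_\nu$ be the character and dimension of the irreducible representation indexed by $\nu\vdash m$. Put
$$\varphi(x)=\frac{x\log(m/x)}{\log m},\qquad \varphi(0)=0,\qquad \theta(\nu)=\sum_{i\ge2}\varphi(\nu_i).$$
For integers $1\le x\le m/2$ we have
$$\varphi(x)\ge x/(2\log m),\qquad \varphi(x)\ge\sqrt x/2. \tag{3}$$
The second inequality follows from the first when $x>\sqrt m$, and from $\varphi(x)\ge x/2$ otherwise. Hence, for $0<z\le1/4$,
$$\sum_{\nu\ne(m)}z^{\theta(\nu)}\le\prod_{x\ge1}\big(1-z^{\sqrt x/2}\big)^{-1}-1\le C\sqrt z. \tag{4}$$

**Lemma 3.1.** *Let $H\le S_m$ be a Young subgroup with at most $N\le m/\ell^4$ blocks. Let $K_\nu$ be the dimension of the $H$-fixed subspace of the representation $\nu\neq(m)$. Then, with $\theta=\theta(\nu)$ and for every $\lambda\vdash m$,*
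$$K_\nu\le(CN)^\theta,\qquad K_\nu/d_\nu\le(CN/m)^\theta,\qquad |\chi_\nu(\lambda)|\le(2R(\lambda))^{C\theta}.$$

*Proof.* By Young's rule, $K_\nu$ counts semistandard tableaux of shape $\nu$ with a prescribed content. Such a tableau is determined by its part below the first row, whose shape we call $\bar\nu$. Therefore
$$K_\nu\le s_{\bar\nu}(1^N)\le W:=\prod_{i\ge2}\binom{N+\nu_i-1}{\nu_i}.$$

For $1\le x\le m/2$, let $\beta=\varphi(x)/x$ and $z=(eN)^{-\beta}$. Considering $\beta\ge1/2$ and $\beta<1/2$ separately, we get
$$N^{1-\beta}=x(N/m)^{1-\beta}\le x\ell^{-4(1-\beta)}\le4x\beta^2.$$
Thus $Nz/(1-z)\le N^{1-\beta}/\beta\le4\varphi(x)$, and
$$\binom{N+x-1}{x}\le z^{-x}(1-z)^{-N}\le(e^5N)^{\varphi(x)}.$$
So $W\le(CN)^\theta$, which proves the first bound.

For the second bound we may assume $K_\nu>0$, so that $\nu_1\ge m/N\ge\ell^4$. Put $j=m-\nu_1$, and note that $j\le2\ell\theta$ by (3). Column $y$ of $\bar\nu$ has length at most $j/y$. The product of the hook lengths in the first row of $\nu$ is therefore at most
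$$\nu_1!\exp\Big(\sum_{y=1}^{\nu_1}\frac{j}{y(\nu_1+1-y)}\Big)\le\nu_1!\,e^{j/\ell}\le \nu_1!\,e^{2\theta}.$$
The hook-content formula bounds $s_{\bar\nu}(1^N)$ by $W\prod_{i\ge2}\nu_i!$ divided by the hook product of $\bar\nu$. The hook length formula then gives
$$K_\nu/d_\nu\le e^{2\theta}\,W\,\frac{\prod_{i\ge1}\nu_i!}{m!}.$$
Write $x!=c_x(x/e)^x$. The sequence $c_x$ increases, and $c_x\le e\sqrt x\le e^{2\varphi(x)}$ for $x\le m/2$. The last fraction is thus at most $\prod_{i\ge2}c_{\nu_i}(\nu_i/m)^{\nu_i}\le(e^2/m)^\theta$. This proves the second bound.

For the third, let $I(s)$ be the number of invariant $s$-sets of a permutation of type $\lambda$, where $1\le s\le m/2$. Put $R=R(\lambda)$, $\kappa=\log m/\log(2R)$ and $z=(s/m)^{1/\kappa}$. Then
$$I(s)\le z^{-s}\exp\Big(\sum_k n_kz^k/k\Big),\qquad z^{-s}=(2R)^{\varphi(s)}.$$
The terms with $k\ge\kappa$ sum to at most $s/\kappa$. For the others use $n_kz^k\le2^{-k}s^{k/\kappa}$. Splitting at $\kappa/2$ bounds their sum by $\sqrt s+2s/\kappa$. By (3), $I(s)\le(2R)^{C\varphi(s)}$.

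The Jacobi–Trudi formula writes $\chi_\nu$ as a signed sum of permutation characters, indexed by the nonnegative compositions $\alpha_i=\nu_i-i+\omega(i)$, where $\omega$ permutes the row indices. Choosing $\omega$ from the last row upwards shows that there are at most $\prod_{i\ge2}(\nu_i+1)\le C^\theta$ terms.

Each term is at most the product of $I(\alpha_i)$ over all parts but a largest one. The decreasing rearrangement of $\alpha$ dominates $\nu$, and $\varphi$ is concave. So $\sum_i\varphi(\alpha_i)\le\theta+\varphi(\nu_1)\le3\theta$, where we used $\varphi(\nu_1)\le j/\log m$. The third bound follows. ∎

Call a random type *tame* if $R\le\ell^3$ with probability $1-O(\ell^{-2})$.

**Corollary 3.2.** *A tame type on $m$ points is within $\ell^C$ of $U_m$, with error $O(\ell^{-2})$.*

*Proof.* Fix $\lambda$ with $R(\lambda)\le\ell^3$, and let $\tau$ be uniform in $S_m^\lambda$. Cut $[m]$ into $N\le2m/\ell^{C_1}$ intervals of length at most $\ell^{C_1}$. Let $h$ be an independent uniform element of their Young subgroup. Then $\delta(\tau,h\tau)\le\ell^{C_1}$.

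By Plancherel's formula, the chi-square distance of $h\tau$ from uniform is
$$\sum_{\nu\ne(m)}\chi_\nu(\lambda)^2K_\nu/d_\nu .$$
For a large constant $C_1$, Lemma 3.1 bounds each term by $\ell^{-8\theta(\nu)}$. By (4) and Cauchy–Schwarz, the total variation distance is $O(\ell^{-2})$. ∎

## 4. Creating short cycles by adjacent transpositions

The next lemma is a discrete form of Moser's interpolation between two densities [14]. All densities are taken with respect to the uniform measure.

**Lemma 4.1.** *Let $f_0,f_1\ge1/2$ be probability densities on the orderings $(e_1,\dots,e_B)$ of a finite set. Suppose that*
$$f_0-f_1=\sum_y\Delta(e_y,y),\qquad \sum_{y=1}^B\Delta(e,y)=0,\qquad\Big|\sum_{x\le y}\Delta(e,x)\Big|\le\kappa_y$$
*for all $e$ and $y$. Then there is a Markov process on the time interval $[0,1]$ that takes $f_0$ to $f_1$ and moves only by exchanging the entries in places $y$ and $y+1$, at rate at most $4\kappa_y$.*

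*Proof.* Put $F(e,y)=\sum_{x\le y}\Delta(e,x)$ and $J_y=F(e_y,y)-F(e_{y+1},y)$. The exchange at $y$ reverses the sign of $J_y$, and $\sum_yJ_y=f_0-f_1$. At time $u$, perform this exchange at rate $J_y^+/f_u$, where $f_u=(1-u)f_0+uf_1$. Under $f_u$ the net flow into a state is $-\sum_yJ_y=\partial_uf_u$. So $f_u$ solves the forward equation. ∎

We apply the lemma along a dyadic decomposition, an idea taken from [1].

**Proposition 4.2.** *Let $1\le k\le\ell$ and $1\le a\le m/2$. Then $\mathcal P_0$ and $\mathcal P_a$ are within $Ca^{1/k}\ell^8$, with error $O(n^{-10})$.*

*Proof.* Put $b=\lceil a^{1/k}\ell^8\rceil$. We may assume $b\le m$. The *intervals of level $i$* are the level sets of $x\mapsto\lceil2^ix/m\rceil$ on $[m]$. Choose $D$ with $b\le m/2^D<2b$, and call the intervals of level $D$ *cells*. Put $B_i=2^{D-i}b$.

Starting from $\mathcal P_0$, we perform trials until $a$ of them have succeeded. A success freezes one edge in each layer, together with its tail and head sites. All other edges and sites are *live*. We maintain two properties.

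* In every cell of every junction, there are as many live head sites as live tail sites.
* Given the outcomes of the earlier trials and the frozen edges, the live parts of the layers are independent uniform bijections.

*One trial.* Number the live tail sites and the live head sites of each junction by $[m']$, in increasing order. Regard the live parts $\sigma_j$ as permutation matrices. Let $P_j$ be the matrix that averages over the cells at junction $j$. Set
$$\Phi=P_1\sigma_kP_k\cdots\sigma_2P_2,$$
with $\Phi=P_1$ if $k=1$, and
$$f=\sum_x\Phi(x,\sigma_1(x))=\sum_{x_1,\dots,x_k}\ \prod_jP_{j+1}\big(x_{j+1},\sigma_j(x_j)\big). \tag{5}$$
Since $\Phi$ is doubly stochastic, $f$ is a probability density for $\sigma_1$ given the other layers. We first move $\sigma_1$ from density $1$ to density $(1+f)/2$, in a way described below.

Next, declare success with probability $f/(1+f)$. Success has probability $1/2$. Given failure the tuple is uniform, and given success it has density $f$.

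On success, choose $(x_1,\dots,x_k)$ with probability proportional to its term in (5), and freeze the edges $(x_j,\sigma_j(x_j))$. By (5), the $x_j$ are independent and uniform, each $\sigma_j(x_j)$ is uniform in the cell of $x_{j+1}$, and the remaining bijections are independent and uniform. Both properties are preserved.

At each junction the $a$ tails that are eventually frozen form a uniform subset. Outside negligible events, every cell therefore has at least $b/4$ tail sites and $b/4$ head sites that are never frozen. In the estimates for a given trial we assume that every cell currently has at least $b/4$ live sites of each kind.

*A discrepancy bound.* Let $I$ and $J$ be the live parts of intervals of level $i$ at junctions $1$ and $2$. Their sizes lie in $[B_i/4,2B_i]$. We claim that, outside negligible events,
$$\Big|\sum_{x\in I,\,y\in J}\big(\Phi(x,y)-1/m'\big)\Big|\le \frac{B_i\,b}{a\ell^3}. \tag{6}$$
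For $k=1$ the left side is at most $2B_i$, which suffices.

For $k\ge2$, let $v$ be a fixed vector of mean zero, $\pi$ a uniform permutation matrix, and $P$ one of the $P_j$. Outside negligible events,
$$|P\pi v|_\infty\le C\ell\Big(\frac{|v|_2}{\sqrt b}+\frac{|v|_\infty}{b}\Big),\qquad |P\pi v|_2\le \frac{C\ell\,|v|_2}{\sqrt b}. \tag{7}$$
The first bound is (2). For the second, write $v=v'+v''$, where $v'$ keeps the entries exceeding $\sqrt b\,|v|_2$ in absolute value. There are at most $m'/b$ of these, so each cell receives at most $C\ell$ of them. Cauchy–Schwarz gives $|P\pi v'|_2^2\le C\ell|v|_2^2/b$, and centering $v'$ does not increase the left side. Applying the first bound to the centered $v''$ completes the proof of (7).

Now let $v_1=1_J-|J|/m'$ and $v_j=P_{j+1}\sigma_jv_{j-1}$ for $2\le j<k$. Then $|v_1|_2\le2\sqrt{B_i/m}$ and $|v_1|_\infty\le1$. The sum in (6) equals $\sum_{x\in I}(\sigma_kv_{k-1})(x)$. Iterating (7) and then applying (2), we bound its absolute value by
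$$(C\ell)^{k-1}\big(B_i\,m^{-1/2}b^{1-k/2}+b^{2-k}\big).$$
Since $b^k\ge a\ell^{8k}$, $m\ge a$ and $B_i\ge b$, this proves (6).

*The motion.* Let $\Phi_{i,i'}$ be obtained from $\Phi$ by averaging the first coordinate over intervals of level $i$ and the second over intervals of level $i'$. These matrices are doubly stochastic. The sequence
$$\Phi_{0,0},\ \Phi_{1,0},\ \Phi_{1,1},\ \Phi_{2,1},\ \dots,\ \Phi_{D,D}$$
leads from the constant matrix $1/m'$ to $\Phi$.

By (6), the entries of $\Phi_{i-1,i-1}$, $\Phi_{i,i-1}$ and $\Phi_{i,i}$ are within $Cb/(a\ell^3B_i)$ of $1/m'$. Each of the two successive differences sums to zero over every interval of level $i-1$ in the coordinate being refined. Its partial sums in that coordinate are therefore at most $Cb/(a\ell^3)$ in absolute value.

Apply Lemma 4.1 to the successive densities $\frac12\big(1+\sum_x\Phi_{i,i'}(x,\sigma_1(x))\big)$, moving tails and heads alternately. The lemma applies whether or not (6) holds, so the laws are always exact. When (6) holds, the exchanges involving any given edge have total intensity at most $Cb/(a\ell^2)$ during the trial.

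Outside negligible events there are at most $40a\ell$ trials. Each edge then accumulates intensity at most $Cb/\ell$, and takes part in fewer than $b/4$ exchanges. To cross a whole cell, an endpoint would have to visit each of the cell's sites that are never frozen. So each endpoint finishes in its original cell or an adjacent one.

Finally, relabel the heads within each cell. Send each frozen head to the tail frozen at that junction in the same trial, and send the live heads to the live tails in increasing order. The result has law $\mathcal P_a$, and no endpoint has moved by more than $6b$ in total. ∎

## 5. Cycles of equal length

Proposition 4.2 needs a reserve of live edges. We now treat $a=m$, where there is none. In this section $2\le k\le\ell$ and $R=m^{1/k}$.

Take $m$ *strands*, each consisting of one edge in every layer. At junction $j$, give the strands independent uniform labels in $[N_j]$, independently over $j$. Strands with the same label form a *block*. Let $\alpha_j$ and $\beta_j$ be independent uniform rankings of the strands, subject to listing the labels in increasing order. They rank the tails and the heads at junction $j$, respectively. Denote by $\mathcal Q(N_1,\dots,N_k)$ the law of the tuple
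$$\sigma_j=\beta_{j+1}\alpha_j^{-1}.$$
We also allow $N_j=\infty$, which means that $\alpha_j=\beta_j$ is a single uniform ranking. Thus $\mathcal Q(1,\dots,1)=\mathcal P_0$ and $\mathcal Q(\infty,\dots,\infty)=\mathcal P_m$.

**Lemma 5.1.** *If $N\le m/(R^2\ell^5)$, the total variation distance between $\mathcal Q(N,\dots,N)$ and $\mathcal P_0$ is $O(\ell^{-2})$.*

*Proof.* Condition on the block sizes. Then $\sigma_j=h_{j+1}\tau_j$, where $(\tau_j)$ has law $\mathcal P_m$ and the $h_j=\beta_j\alpha_j^{-1}$ are independent uniform elements of Young subgroups.

Let $\pi_\nu$ be the unitary representation $\nu$. Let $\Pi_{j,\nu}$ be the projection on its subspace fixed by the $j$-th subgroup, and let $K_{j,\nu}$ be the rank of this projection. The density of $\mathcal P_m$ is $\sum_\nu d_\nu\chi_\nu(\tau_k\cdots\tau_1)$. So the density of $(\sigma_j)$ is
$$\sum_\nu d_\nu\operatorname{tr}\big(\Pi_{1,\nu}\pi_\nu(\sigma_k)\Pi_{k,\nu}\cdots\Pi_{2,\nu}\pi_\nu(\sigma_1)\big).$$
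By Schur orthogonality and Lemma 3.1, its chi-square distance from uniform is
$$\sum_{\nu\ne(m)}K_{1,\nu}K_{2,\nu}\prod_{j\ge3}\frac{K_{j,\nu}}{d_\nu}\le\sum_{\nu\ne(m)}\big(m^2(CN/m)^k\big)^{\theta(\nu)}.$$
The base is at most $(C/\ell^5)^k\le\ell^{-8}$. Apply (4) and Cauchy–Schwarz. ∎

To shrink the blocks, we show that the labels do not reveal which edges belong together. Name the edges of each layer by an independent uniform bijection with $[m]$. Let $G$ record the two end labels of every named edge. For an edge $e$, let $e^+$ be the next edge of its strand.

Entropy estimates for the spread of a random perfect matching go back to Johansson, Kahn and Vu [10]. Our use of a planted solution and its conditional law is related to [15].

**Lemma 5.2.** *Consider this model with $m'\le m$ strands and all $N_j=N$, and suppose $B=m'/N\ge\ell^3$. Let $\mathcal G\subseteq\sigma(G)$ be a $\sigma$-field. Outside a negligible event, all $e$ in layer $k$ and $e'$ in layer $1$ satisfy*
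$$\mathbb P[e^+=e'\mid\mathcal G]\le C\ell^6\Big(\frac{R^2}{B^2}+\frac1B\Big).$$

*Proof.* Put
$$J=\lceil30\ell^2\rceil,\qquad g=\lceil m'/J\rceil,\qquad b=g/N\ge B/J\ge1,\qquad \varepsilon=\exp(8)\max(R^2/b^2,\,1/b).$$
We first work in the model with only $g$ strands. Fix $e$ in layer $k$ and write $p(e')=\mathbb P[e^+=e'\mid G]$. We claim that
$$\mathbb P[p(e^+)\le\varepsilon]\ge1/\ell. \tag{8}$$

Let $\mathcal D$ be the partition of the named edges into strands, and let $H$ denote entropy. We have $H(\mathcal D,G)=(k-1)\log g!+gk\log N$ and $H(G)\le2gk\log N$. Hence
$$H(\mathcal D\mid G)\ge g\,(k\log b-\log g-k).$$
Let $e_0$ be an independent uniform edge of layer $k$, and let $e_0,e_1,\dots,e_{k-1}$ be its strand. Subadditivity gives
$$H(e_1,\dots,e_{k-1}\mid e_0,G)\ge k\log b-\log g-k. \tag{9}$$
Put $\eta=H(e^+\mid G)$ and $t=\lfloor k/2\rfloor$. By symmetry of the names and of the layers, $H(e_1,\dots,e_t\mid e_0,G)\le t\eta$.

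Now count the ways to complete $e_0,\dots,e_t$ to a closed sequence of $k$ edges whose labels agree at every junction. Two distinct strands agree at a junction with probability $1/N$, independently over the junctions. So the expected count is a diagonal entry of $Q^{k-t}$, where the $g\times g$ matrix $Q$ has diagonal entries $1$ and other entries $1/N$.

The eigenvalue of $Q$ on constants is at most $1+b\le2b$, and its other eigenvalues lie in $[0,1]$. The expected count is thus at most $1+(2b)^{k-t}/g$. By Jensen's inequality, the logarithm of this number bounds $H(e_{t+1},\dots,e_{k-1}\mid e_0,\dots,e_t,G)$. With (9) we obtain
$$t\eta\ge k\log b-k-\log\big(g+(2b)^{k-t}\big)\ge\min\{k\log(b/R),\,t\log b\}-2k.$$

If $\varepsilon\ge1$, then (8) is trivial. Otherwise $b>R$, and $2\le k/t\le3$ gives $\eta\ge\log(1/\varepsilon)+2$. The variable $Y=-\log p(e^+)$ has mean $\eta$, and $\mathbb P[Y>\log g+u]\le\exp(-u)$. Therefore
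$$\eta\le\log(1/\varepsilon)+\mathbb P[p(e^+)\le\varepsilon]\log g+1,$$
which proves (8).

Return to $m'$ strands, and let $T$ be the strand of $e$. Form $J$ disjoint groups of $g-1$ other strands, according to the names of their edges in layer $k$. Let $p_i$ be the conditional law of $e^+$ given $G$ and all the strands other than $T$ and those of group $i$. Let $E_i=\{p_i(e^+)\le\varepsilon\}$.

Consider the partitions into strands of the edges of $T$ and group $i$ that are consistent with $G$. The number $p_i(e^+)$ is the proportion of them in which $e$ keeps its true successor. It depends only on the labels of these $g$ strands, and is unchanged when the label values at any junction are permuted.

Given the labels of $T$, the events $E_i$ are therefore independent, and their probabilities do not depend on those labels. By (8), the event $E$ that none of them occurs has probability at most $n^{-30}$.

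Finally,
$$\mathbb P[e^+=e',\,E_i\mid\mathcal G]=\mathbb E\big[p_i(e')1_{\{p_i(e')\le\varepsilon\}}\mid\mathcal G\big]\le\varepsilon,$$
so $\mathbb P[e^+=e'\mid\mathcal G]\le J\varepsilon+\mathbb P[E\mid\mathcal G]$. By Markov's inequality, the last term is at most $1/n$ for every $e$, outside a negligible event. ∎

We can now make one junction exact. We pair heads with tails while sweeping each block from left to right. The unpaired edges are confined to a shrinking interval, much as the leftover is confined in iterative absorption [3].

**Lemma 5.3.** *Suppose $m/N\le2R^2\ell^5$ and $N_j\in\{N,2N\}$ for every $j$. Then $\mathcal Q(N_1,N_2,\dots,N_k)$ and $\mathcal Q(\infty,N_2,\dots,N_k)$ are within $CR\ell^{10}$, with error $O(n^{-10})$. The same holds at each of the other junctions.*

*Proof.* By cyclic symmetry it suffices to treat junction $1$. Put $r=R\ell^6$ and $w=\lceil r\ell^3\rceil$. We keep $G$ and the orders of the named edges at the other junctions fixed. We build a list of pairs $(e,e')$, with $e$ in layer $k$ and $e'$ in layer $1$, and maintain three properties.

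* Jointly with $G$, the list has the law of the pairs $(e,e^+)$ of strands sampled uniformly without replacement.
* In each block, the $s$-th pair listed from that block occupies the $s$-th head site and the $s$-th tail site.
* Given $G$ and the list, the orders of the unlisted heads and tails in the blocks are uniform, and independent of each other and of the orders at the other junctions.

When all $m$ pairs are listed, the tuple has law $\mathcal Q(\infty,N_2,\dots,N_k)$.

*The law of the next pair.* Suppose $m'$ pairs remain. Let $M(e,e')$ be the probability that $e^+=e'$, given $G$ and the list. Choose a block with probability proportional to its number $B$ of unlisted heads. On this block $M$ is a doubly stochastic $B\times B$ matrix. We must select $(e,e')$ with probability $M(e,e')/B$ and leave the remaining orders uniform.

Given the listed strands, the other strands form the same model with $m'$ strands. Its labels can be regarded as functions of uniform labels in $[2N]$. Put $\bar B=m'/(2N)\le R^2\ell^5$. Outside negligible events, $B>w$ implies $\bar B\ge B/3$, and Lemma 5.2 then gives
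$$\max M\le C\ell^{11}R^2/B^2\le r^2/B^2. \tag{10}$$

Let $e_1,\dots,e_B$ and $e'_1,\dots,e'_B$ be the unlisted incoming and outgoing edges of the block, in their current orders. For $1\le p,q\le B$ define a density on pairs of orders by
$$f_{p,q}=\frac{B}{pq}\sum_{x\le p}\sum_{y\le q}M(e_x,e'_y).$$
Under each of these densities, either order on its own is uniform. We start with $f_{B,B}=1$. It suffices to reach $f_{1,1}$ and then list $(e_1,e'_1)$.

*One step.* Suppose $B>w$. Let $p_0=B$ and $p_{i+1}=\max(w,\lceil p_i/2\rceil)$, stopping at $w$. We pass through the densities
$$f_{p_i,p_i}\ \to\ f_{p_{i+1},p_i}\ \to\ f_{p_{i+1},p_{i+1}}.$$
For the first passage, hold the order of the tails fixed, and put
$$A_q(e)=\frac Bq\sum_{y\le q}M(e,e'_y).$$
The order of the tails is uniform. So (2) and (10) show that, outside negligible events,
$$|A_q(e)-1|\le C\ell\Big(\frac r{\sqrt{Bq}}+\frac{r^2}{Bq}\Big)\le\frac{Cw}{\ell^2q}\le\frac12\qquad(w\le q\le B). \tag{11}$$
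Moreover,
$$f_{p,q}-f_{p',q}=\sum_x\big(A_q(e_x)-1\big)\Big(\frac{1_{\{x\le p\}}}p-\frac{1_{\{x\le p'\}}}{p'}\Big).$$
Lemma 4.1 therefore performs the first passage by adjacent exchanges among the first $p_i$ heads, each at rate at most $Cw/(\ell^2p_i)$. The second passage is the same with heads and tails interchanged. If a required bound fails, we use an arbitrary coupling of the two densities, so that the laws remain exact.

Once $f_{w,w}$ is reached, choose $(x,y)\in[w]^2$ with probability proportional to $M(e_x,e'_y)$. Exchange $e_x$ with $e_1$, and $e'_y$ with $e'_1$. The resulting density is $f_{1,1}$. If $B\le w$, we perform only this last operation, with $B$ in place of $w$.

Call the first $\min(w,B)$ places the *window*. By (11) and its counterpart for tails, applied at the moment of selection, each edge in the window is selected with conditional probability at least $1/(3w)$. When $B\le w$, this probability is $1/B$.

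*The displacement.* Follow one head or tail, initially in place $y_0$ of its block, and count only the steps made in that block. If it is selected at step $s$, its final place is $s$. Stop following it when it is selected, when one of the bounds above fails, or when it has taken part in $w$ of the adjacent exchanges from Lemma 4.1. Its *rank* is its place among the unlisted edges.

The quantity $(\text{rank}-w)^+$ is initially at most $y_0$. It increases only through those adjacent exchanges. It drops by one whenever the edge is outside the window at the moment of selection. There are thus at most $y_0+w$ such steps. At every other step the edge is selected with conditional probability at least $1/(3w)$. Outside a negligible event, we therefore stop by step $y_0+61w\ell$.

During step $s$ the rank is at least $y_0-s-w$. Summing the rates over the scales $p_i$ that are at least this rank, we bound the total intensity of exchanges involving our edge by
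$$\sum_{s\le y_0+61w\ell}\frac{Cw}{\ell^2\max(w,\ y_0-s-w)}\le\frac{Cw}{\ell}.$$
So, outside negligible events, the edge takes part in fewer than $w$ adjacent exchanges, and we stop because it is selected. Selection requires rank at most $w$. Hence its final place satisfies $y_0-2w\le s\le y_0+61w\ell$. ∎

**Proposition 5.4.** *For $2\le k\le\ell$, the laws $\mathcal P_0$ and $\mathcal P_m$ are within $Cm^{1/k}\ell^{12}$, with error $O(\ell^{-2})$.*

*Proof.* Let $N$ be the largest power of two not exceeding $\max\{1,\,m/(R^2\ell^5)\}$. Then $m/N\le2R^2\ell^5$. The law $\mathcal Q(N,\dots,N)$ equals $\mathcal P_0$ if $N=1$. Otherwise Lemma 5.1 puts it at total variation distance $O(\ell^{-2})$ from $\mathcal P_0$.

Two applications of Lemma 5.3 change the parameter at one junction from $N$ to $\infty$ and then to $2N$. Do this at every junction, and repeat until $m/N\le\ell^2$. This takes $O(k\ell)=O(\ell^2)$ applications.

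Outside negligible events, all blocks now have size at most $2\ell^2$. Replacing each $\beta_j$ by $\alpha_j$ gives $\mathcal P_m$ and moves each head by at most $2\ell^2$. ∎

## 6. Spearman's uniform metric and arbitrary cycle types

**Theorem 6.1.** *There is an absolute constant $C$ such that the following hold for all sufficiently large $n$ and each $\lambda\vdash n$. Let $\sigma$ be uniform in $S_n$.*

1. *There is a coupling of $\sigma$ with a uniform $\tau\in S_n^\lambda$ such that, with probability at least $1-C/\log n$,*
$$\rho_\infty(\sigma,S_n^\lambda)\le2\delta(\sigma,\tau)\le R(\lambda)(\log n)^C.$$
2. *For every $t\ge1$,*
$$\mathbb P\big[\,1+2\rho_\infty(\sigma,S_n^\lambda)\le R(\lambda)/t\,\big]\le1/t.$$

**Remark.** By (1), part 2 also bounds $\delta(\sigma,\tau)$ from below under every coupling. We have not tried to optimize the power of the logarithm.

*Proof.* We first collect some tame types. Since $\mathbb E\,n_j(U_s)\le1$, Markov's inequality gives
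$$\mathbb P[R(U_s)>\ell^2]\le\sum_{j\ge1}\ell^{-2j}=O(\ell^{-2}).$$
Also $R(k\mu)\le2R(\mu)$ and $R(\mu\sqcup\mu')\le R(\mu)+R(\mu')$. A type on at most $n$ points whose cycles are all longer than $\ell$ has $R\le e$. It follows that $kU_s$ is tame, and remains so after adding cycles longer than $\ell$ or at most $\ell$ fixed points.

Split $\lambda$ into *pieces*: one for each cycle length $k\le\ell$, and one containing all longer cycles. A largest piece has $s\ge n/(2\ell)$ points. We replace it by $U_s$ as follows.

* If it consists of the long cycles, use Corollary 3.2.
* If it consists of fixed points, then $s\le R(\lambda)$ and any coupling will do.
* If it is $(k^m)$ with $2\le k\le\ell$, use Proposition 5.4 and Lemma 2.1 to replace it by $kU_m$. Then use Corollary 3.2.

We now merge the other nonempty pieces into the uniform part, one at a time. Let $s$ denote the current size of the uniform part. It is at least the size of every remaining piece.

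The piece of long cycles is merged by Corollary 3.2. For a piece $(k^a)$, write $s=kq+u$ with $0\le u<k$, so that $q\ge a$. Use the chain
$$U_s\sqcup(k^a)\ \to\ kU_q\sqcup(1^u)\sqcup(k^a)\ \to\ kU_{q+a}\sqcup(1^u)\ \to\ U_{s+ka}.$$
The first and last arrows are Corollary 3.2. The middle one is Proposition 4.2 with $m=q+a$, followed by Lemma 2.1. Note that $a^{1/k}\le R(\lambda)$.

Each replacement acts on at least $n/(2\ell)$ points, and each value of $m$ is at least $n/(2\ell^2)\ge\sqrt n$. By Lemma 2.1, each replacement gives a coupling on $S_n$ at distance at most $R(\lambda)\ell^C$, with error $O(\ell^{-2})$. There are $O(\ell)$ replacements, and they end at $U_n$. Together with (1), this proves part 1.

For part 2, let $Z_k(r)$ count the sequences $(i_1,\dots,i_k)$ of distinct points with $|\sigma(i_j)-i_{j+1}|\le r$ for all $j$ modulo $k$. There are $(n)_k=n(n-1)\cdots(n-k+1)$ candidate sequences, and each qualifies with probability at most $(2r+1)^k/(n)_k$. Hence
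$$\mathbb E\,Z_k(r)\le(2r+1)^k. \tag{12}$$
Choose $k$ with $n_k(\lambda)=R(\lambda)^k$, and define $r$ by $2r+1=R(\lambda)/t$. We may assume $r\ge0$. If $\rho_\infty(\sigma,S_n^\lambda)\le r$, then $Z_k(r)\ge R(\lambda)^k$. By (12) and Markov's inequality, this has probability at most $t^{-k}$. ∎

## 7. An application

For permutations of a fixed order, the same scale governs Spearman's footrule, Spearman's rho, and their generalizations
$$\rho_q(\sigma,\tau)=\sum_i|\sigma(i)-\tau(i)|^q.$$

**Corollary 7.1.** *Fix an integer $k\ge2$ and $1\le q<\infty$. With probability tending to one, a uniform $\sigma\in S_n$ satisfies*
$$\frac{n^{1/k}}{\log n}\ \le\ \min_{\tau^k=\mathrm{Id}}\Big(\frac{\rho_q(\sigma,\tau)}n\Big)^{1/q}\ \le\ \min_{\tau^k=\mathrm{Id}}\rho_\infty(\sigma,\tau)\ \le\ n^{1/k}(\log n)^C.$$

*Proof.* The middle inequality is immediate. For the last, apply Theorem 6.1 to the type with $\lfloor n/k\rfloor$ cycles of length $k$ and fewer than $k$ fixed points.

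Suppose the first inequality fails for some $\tau$, and put $r=2kn^{1/k}/\ell$. At most $n/(2k)$ indices satisfy $|\sigma(i)-\tau(i)|>r$. The cycles of $\tau$ have length at most $k$, so at least $n/2$ points lie in cycles containing no such index. Thus $\sum_{j\le k}Z_j(r)\ge n/2$. By (12) this sum has expectation at most $k(2r+1)^k=o(n)$, and Markov's inequality finishes the proof. ∎
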